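# Adaptive Monte Carlo Regret via Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of allocating computation among unbiased Monte Carlo estimators. Neufeld et al. (2014) showed that the excess mean-squared error (MSE) of an allocation is controlled by how often it calls suboptimal estimators: exactly when costs are uniform, and up to error terms when costs are random. We give short proofs of both results. The main simplification is an exchangeability identity that bounds the MSE of every fixed estimator from below without any concentration argument. For random costs we obtain the stated bound in full, with one of its two probability terms and three of its hypotheses removed.

## 1 Introduction

An integral can usually be approximated by many unbiased Monte Carlo estimators, whose variances and running times are not known in advance. Neufeld, György, Schuurmans and Szepesvári (2014) proposed choosing among them with a bandit algorithm. Two results support this proposal. Their Theorem 1 equates MSE-regret with bandit regret when all calls cost the same. Their Theorem 5, which takes most of the technical work, bounds the MSE-regret when costs are random and possibly correlated with the observations. In this paper we prove both.

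First, we derive the uniform-cost identity by summing the observations in the order they arrive, rather than estimator by estimator. This is a standard martingale calculation, and we claim no novelty for it.

Second, and this is our contribution, we simplify the proof for random costs. The difficulty is that the sample size is random and depends on the sample. The original proof replaces it by its mean through a two-sided ratio lemma, estimates the resulting quotients for a fixed estimator and for the adaptive procedure, and multiplies out the error terms. We show that for a fixed estimator the random denominator *cancels*, by symmetry. For the adaptive procedure, one pointwise inequality then suffices. These two steps already give everything that the original calculation gives. A final short lemma supplies the exact coefficient of the deviation parameter in the published statement.

The closest earlier argument is Appendix C of Neufeld et al. (2014); the problem is also treated in the thesis of Neufeld (2016). From that appendix we keep the use of Wald's identities with truncated costs, and the separate treatment of unusually small samples. The product of mean cost and variance is the classical measure of simulation efficiency (Glynn & Whitt, 1992). Exchangeability of the completed replications underlies the exact *bias* formula studied by Glynn & Heidelberger (1990). We apply it to the MSE by correlating the error with a stopped sum, as in the sequential Cramér–Rao inequality of Wolfowitz (1947). The martingale calculation for uniform costs is familiar from adaptive importance sampling; see Ryu & Boyd (2014, proof of Theorem 2).

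## 2 Background on Sums of Random Variables

We write $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$, and let $G$ denote a standard normal variable. Two classical inequalities are used without proof.

The first is the maximal Hoeffding–Azuma inequality (Hoeffding, 1963; Azuma, 1967). A martingale with $M_0=0$ and increments in $[-B,B]$ satisfies $\mathbb P(\max_{m\le n}|M_m|\ge x)\le 2e^{-x^2/(2nB^2)}$ for $x>0$. Integrating against $4x^3\,dx$ gives
$$
\mathbb E\Big[\max_{m\le n}M_m^4\Big]\le 16B^4n^2. \tag{1}
$$

The second is the mean central limit theorem (Goldstein, 2010; Tyurin, 2009, Theorem 4). Let $\eta_1,\dots,\eta_j$ be i.i.d. with values in $[0,r]$, mean $a$ and variance $\sigma^2>0$. For every 1-Lipschitz function $h$,
$$
\Big|\mathbb E\,h\Big(\sum_{i\le j}\eta_i\Big)-\mathbb E\,h\big(ja+\sigma\sqrt j\,G\big)\Big|\le \frac{\mathbb E|\eta_1-a|^3}{\sigma^2}\le r. \tag{2}
$$
When $\sigma=0$ the left side is zero. We need (2) only for the coefficient mentioned in the introduction.

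## 3 Allocating Between Monte Carlo Estimators

There are $K$ estimators of a number $\mu$. On its $m$th call, estimator $k$ runs for time $D_{k,m}$ and returns $X_{k,m}$.

**Assumption 3.1.** The $K$ sequences $(X_{k,m},D_{k,m})_{m\ge1}$ are mutually independent, and each is i.i.d. The variable $X_{k,1}$ has mean $\mu$ and variance $V_k<\infty$. The cost $D_{k,1}$ is positive and has mean $\delta_k<\infty$.

An observation may depend on its own cost. In round $m$, an allocation procedure $\mathcal A$ selects an index $I_m$ using the earlier rounds and an independent random seed. Let $T_k(m)$ count the selections of $k$ in the first $m$ rounds. Round $m$ yields the observation $Y_m=X_{I_m,T_{I_m}(m)}$ at cost $d_m=D_{I_m,T_{I_m}(m)}$. Define
$$
\xi_m=Y_m-\mu,\qquad M_m=\sum_{i\le m}\xi_i,\qquad J_m=\sum_{i\le m}d_i,\qquad N(t)=\min\{m:J_m>t\}.
$$
Let $\mathcal F_m$ be generated by the seed and the first $m$ pairs $(Y_i,d_i)$. Then $I_m$ is $\mathcal F_{m-1}$-measurable and $N(t)$ is a stopping time. On $\{I_m=k\}$, the conditional law of $(Y_m,d_m)$ given $\mathcal F_{m-1}$ is that of $(X_{k,1},D_{k,1})$.

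At time $t$ there are $N(t)-1$ completed observations. The estimate $\hat\mu(t)$ is their average, or $0$ if there are none. Let $L(\mathcal A,t)=\mathbb E[(\hat\mu(t)-\mu)^2]$, and write $L_k(t)$ for the loss of the procedure that always selects $k$. The MSE-regret is
$$
R(\mathcal A,t)=t^2\Big(L(\mathcal A,t)-\min_kL_k(t)\Big).
$$

## 4 Uniform Estimator Costs

We begin with Theorem 1 of Neufeld et al. (2014).

**Theorem 1 (Regret Identity).** *Suppose that Assumption 3.1 holds and all costs equal $1$. For every $\mathcal A$ and every integer $n\ge1$,*
$$
R(\mathcal A,n)=\sum_k\mathbb E[T_k(n)]\,\big(V_k-\min_jV_j\big).
$$

The proof is in Appendix A. A bandit arm with payoff $-X_{k,1}^2$ has mean $-V_k-\mu^2$, so its gap to the best arm is $V_k-\min_jV_j$. The right side is therefore the bandit regret of the same selections, which is their reduction.

## 5 Non-uniform Estimator Costs

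Fix any $k^*$ minimizing $\delta_kV_k$. Write $\delta^*=\delta_{k^*}$ and $V^*=V_{k^*}$, and let $\delta_{\min}$ and $\delta_{\max}$ be the smallest and largest mean costs.

**Theorem 2 (Regret Bound).** *Suppose that Assumption 3.1 holds, that $|X_{k,m}|\le B/2$, and that $\mathbb P(D_{k,1}>x)\le C_Dx^{-2}$ for all $k$ and $x>0$. Let $t>0$, and let $f(t)\ge0$ satisfy $\mathbb E[T_k(N(t))]\le f(t)$ for all $k\ne k^*$. Then, for $0\le c<\sqrt{t/(8\delta_{\max})}$,*
$$
R(\mathcal A,t)\le(c+C)\sqrt t+Cf(t)+Ct^2\,\mathbb P\Big(N(t)<\mathbb E[N(t)]-c\sqrt{\mathbb E[N(t)-1]}\Big), \tag{3}
$$
*where $C$ depends only on $(\delta_k)_{k\le K}$, $B$ and $C_D$.*

The proof is in Appendix B. We make three comments on its relation to Theorem 5 of Neufeld et al. (2014).

First, Theorem 2 implies that result, in which $c\ge0$ is understood (see their Lemma 3). Their bound has an additional nonnegative term for upper deviations of the sample size of estimator $k^*$. They also assume a second-moment bound on that sample size, uniqueness of $k^*$, and $f(t)\le c_ft$. We need none of these.

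Second, the simplification comes from Lemma 2 below. For a fixed estimator, the stopped sum $M_{N(t)}$ is symmetric in the completed observations. It therefore has the same inner product with their average error as with the first error alone, and the latter is computed by orthogonality. The resulting bound holds for every $k$. So it covers the minimum in the definition of regret, whereas the original calculation compares only with $L_{k^*}(t)$.

Third, Lemmas 2 and 3 alone prove (3) with $C(1+c)\sqrt t$ as its first term. This is also the form that the original calculation produces, since its final expansion multiplies $c\sqrt t$ by a constant of order $\delta^*V^*\sqrt{\delta_{\max}}$. The difference affects no rate. Lemma 4 is included so that the theorem is proved with the coefficient $1$, as it was stated.

## 6 Conclusion

We have shown that the cost-aware regret bound rests on a symmetry of the fixed estimators and a one-sided estimate for the adaptive one. Only lower deviations of the adaptive sample size enter the bound. The symmetry argument uses equal weights, and we leave open whether it has a counterpart for variance-weighted averages.

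## A Proofs for Section 4

Both theorems use the following form of Wald's identities, valid for general costs.

**Lemma 1 (Wald's Identities).** *Let $\tau\ge1$ be a stopping time. For measurable $\phi\ge0$,*
$$
\mathbb E\sum_{m\le\tau}\phi(d_m)=\sum_k\mathbb E[T_k(\tau)]\,\mathbb E[\phi(D_{k,1})].
$$
*If $\mathbb E\tau<\infty$, then $\mathbb E[M_\tau^2]=\sum_k\mathbb E[T_k(\tau)]V_k$, and $\mathbb E[ZM_\tau]=\mathbb E[Z\xi_1]$ for every bounded $\mathcal F_1$-measurable $Z$.*

*Proof.* The event $\{\tau\ge m,\ I_m=k\}$ belongs to $\mathcal F_{m-1}$, and its probabilities sum over $m$ to $\mathbb E[T_k(\tau)]$. Conditioning term by term gives the first identity.

The variables $\xi_m\mathbb I\{\tau\ge m\}$ are martingale differences, hence orthogonal. Their second moments sum to $\sum_k\mathbb E[T_k(\tau)]V_k<\infty$, so their series converges to $M_\tau$ in $L^2$ and the second identity follows. The terms with $m\ge2$ are orthogonal to $Z$, which gives the third. ∎

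*Proof of Theorem 1.* Taking $\tau=n$ gives $n^2L(\mathcal A,n)=\mathbb E[M_n^2]=\sum_k\mathbb E[T_k(n)]V_k$. Subtract $n^2\min_jL_j(n)=n\min_jV_j$ and use $\sum_kT_k(n)=n$. ∎

## B Proofs for Section 5

Constants in $O(\cdot)$ depend only on $(\delta_k)_{k\le K}$, $B$ and $C_D$. Abbreviate
$$
N=N(t),\qquad \nu=\mathbb EN,\qquad e=\hat\mu(t)-\mu,\qquad r=\sqrt t .
$$
We have $|e|\le B$, $|\xi_m|\le B$ and $V_k\le B^2$. Since $R(\mathcal A,t)\le B^2t^2$, inequality (3) holds on any bounded range of $t$ once $C$ is large enough. We may therefore assume $t\ge\max\{1,\,4\delta_{\max},\,(2C_D/\delta_{\min})^2\}$.

We first locate the mean sample size. The tail condition gives $\mathbb E(D_{k,1}-r)_+\le C_D/r\le\delta_{\min}/2$. Also $\sum_{m\le N}(d_m\wedge r)\le t+r$, even if $N=\infty$. Lemma 1 thus gives $\nu\delta_{\min}/2\le t+r$. In particular $N$ is almost surely finite, and
$$
t<J_N\le t+r+\sum_{m\le N}(d_m-r)_+ .
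$$
The last sum has mean at most $\nu C_D/r$. Hence every allocation procedure satisfies
$$
\sum_k\delta_k\mathbb E[T_k(N)]=\mathbb EJ_N=t+O(\sqrt t),\qquad \frac t{\delta_{\max}}\le\nu\le\frac{4t}{\delta_{\min}}. \tag{4}
$$

**Lemma 2 (Fixed Estimators).** *For every $k$, $\ t^2L_k(t)\ge\delta_kV_kt-O(\sqrt t)$.*

*Proof.* Consider the procedure that always selects $k$. For $n\ge1$, permuting the first $n$ pairs $(Y_i,d_i)$ preserves the joint law of the sequence. It also leaves unchanged both $M_{n+1}$ and the event $\{N=n+1\}=\{J_n\le t<J_{n+1}\}$. On this event $e=\frac1n\sum_{i\le n}\xi_i$, so
$$
\mathbb E[eM_N\mathbb I\{N=n+1\}]=\mathbb E[\xi_1M_N\mathbb I\{N=n+1\}].
$$
Sum over $n\ge1$, which is allowed because $M_N$ is integrable. Since $\{N\ge2\}=\{d_1\le t\}$, Lemma 1 with $Z=\xi_1\mathbb I\{d_1\le t\}$ gives
$$
\mathbb E[eM_N\mathbb I\{N\ge2\}]=\mathbb E[\xi_1^2\,\mathbb I\{d_1\le t\}]\ge V_k-B^2C_Dt^{-2}.
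$$
Now take expectations in $e^2\ge2eM_N\mathbb I\{N\ge2\}/\nu-M_N^2/\nu^2$. As $\mathbb E[M_N^2]=V_k\nu$, we get
$$
L_k(t)\ge\frac{V_k-2B^2C_Dt^{-2}}{\nu}.
$$
The claim follows because $\nu\ge1$ and, by (4), $t^2/\nu=\delta_kt+O(\sqrt t)$. ∎

We now return to the given procedure $\mathcal A$ and put $g=\sqrt t+f(t)$. By (4), Lemma 1 and the hypothesis on $f$,
$$
\delta^*\nu=t+O(g),\qquad \mathbb E[M_N^2]=V^*\nu+O(g). \tag{5}
$$
Define
$$
b=c\sqrt{\nu-1},\qquad p=\mathbb P(N<\nu-b),\qquad W=(\nu-N)\,\mathbb I\{\nu-b\le N\le\nu\}.
$$
Thus $p$ is the probability in (3), and $0\le W\le b$. Moreover $b\le\nu/2$, because $c^2<t/(8\delta_{\max})\le\nu/8$.

**Lemma 3 (Adaptive Procedure).** *We have $\ t^2L(\mathcal A,t)\le\delta^*V^*t+O\big(g+\sqrt{b\,\mathbb EW}\big)+B^2t^2p$.*

*Proof.* The identity $Ne=M_{N-1}+e$ holds for all $N\ge1$. Hence $|Ne-M_N|\le2B$. Since $\mathbb E|M_N|\le B\sqrt\nu$, (5) gives $\mathbb E[N^2e^2]\le V^*\nu+O(g)$.

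Let $H=B+\max_{m\le\nu}|M_m|$. We claim that, pointwise,
$$
\nu^2e^2\le N^2e^2+\frac{8WH^2}{\nu}+B^2\nu^2\,\mathbb I\{N<\nu-b\}. \tag{6}
$$
This is clear if $N>\nu$ or $N<\nu-b$. Otherwise $\nu^2-N^2\le2\nu W$ and $|e|\le H/N\le2H/\nu$, which proves it.

By Cauchy–Schwarz, (1) and $W^2\le bW$, we have $\mathbb E[WH^2]=O(\nu\sqrt{b\,\mathbb EW})$. Take expectations in (6) and multiply by $t^2/\nu^2\le\delta_{\max}^2$. The leading term is $V^*t^2/\nu$, which equals $\delta^*V^*t+O(g)$ by (4) and (5). ∎

Since $\delta_kV_k\ge\delta^*V^*$ for all $k$, subtracting the bound of Lemma 2 from that of Lemma 3 gives
$$
R(\mathcal A,t)\le O\big(g+\sqrt{b\,\mathbb EW}\big)+B^2t^2p. \tag{7}
$$
As $\mathbb EW\le b=O(c\sqrt t)$, this is already (3) up to the coefficient of $c$. The last lemma makes that coefficient as small as we wish.

**Lemma 4.** *For every $\varepsilon>0$, $\ \mathbb EW\le\varepsilon b+O_\varepsilon(g+tp)$, where the implied constant may also depend on $\varepsilon$.*

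*Proof.* Let $T=T_{k^*}(N)$ and $S_j=\sum_{i\le j}D_{k^*,i}$. The event $\{T\ge i\}$ says that the $i$th call to $k^*$ starts by time $t$. It is determined by the seed, the other estimators' sequences and the first $i-1$ calls to $k^*$, so it is independent of $D_{k^*,i}$. Hence $\mathbb ES_T=\delta^*\mathbb ET$, and
$$
\mathbb E(S_j-S_T)_+=\sum_{i\le j}\mathbb E\big[D_{k^*,i}\,\mathbb I\{T<i\}\big]=\delta^*\,\mathbb E(j-T)_+ .
$$
We have $\mathbb E|N-T|=O(g)$. By (4), also $\mathbb E|S_T-t|\le\mathbb E[J_N-S_T]+\mathbb E[J_N-t]=O(g)$. Therefore
$$
\delta^*\,\mathbb E(j-N)_+=\mathbb E(S_j-t)_++O(g).
$$

Let $1\le j\le\nu$. Truncating the summands of $S_j$ at $r$ changes the sum by at most $\nu C_D/r=O(\sqrt t)$ in $L^1$, and changes its mean by no more. Apply (2) to the truncated sum, with $\sigma^2$ the variance of $D_{k^*,1}\wedge r$, and replace $t$ by $\delta^*\nu$ using (5). Writing $s=\sigma\sqrt\nu/\delta^*$, we obtain
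$$
\mathbb E(j-N)_+=\mathbb E\Big(s\sqrt{j/\nu}\;G-(\nu-j)\Big)_++O(g). \tag{8}
$$

Taking $j=\lfloor\nu\rfloor$ in (8) gives $\mathbb EW\le s+O(g)$, which proves the lemma if $s\le\varepsilon b$.

If $s>\varepsilon b$, also take $j=\lfloor\nu-b\rfloor$. Then $j\ge\nu/4$, because $b\le\nu/2$ and $\nu\ge4$. The left side of (8) is now at most $\nu p$, and $\nu-j\le b+1$. Thus
$$
s\,\mathbb E\big(G/2-1/\varepsilon\big)_+\le\mathbb E\big(sG/2-b\big)_+\le\nu p+O(g).
$$
The expectation on the left is a positive number depending only on $\varepsilon$. Hence $s=O_\varepsilon(g+tp)$, which proves the lemma in this case too. ∎

*Proof of Theorem 2.* By the arithmetic–geometric mean inequality and Lemma 4,
$$
\sqrt{b\,\mathbb EW}\le\sqrt\varepsilon\,b+\frac{\mathbb EW}{\sqrt\varepsilon}\le2\sqrt\varepsilon\,b+O_\varepsilon(g+tp).
$$
Substitute this into (7). Since $b=O(c\sqrt t)$ and $t\ge1$,
$$
R(\mathcal A,t)\le C_0\sqrt\varepsilon\;c\sqrt t+O_\varepsilon\big(\sqrt t+f(t)+t^2p\big),
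$$
where $C_0>0$ depends only on $(\delta_k)_{k\le K}$, $B$ and $C_D$. Choosing $\varepsilon=C_0^{-2}$ gives (3). ∎
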